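# ON THE DIMENSION OF THE VARIATIONS NEEDED FOR SECOND-ORDER NECESSARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Introduction.*—A necessary condition is obtained by testing a solution against families of variations, and one may ask how many parameters these families must have. At first order the question was answered by Halkin and Neustadt [11]. With $m$ equality constraints it is enough to vary over $m$-simplices, hence within subspaces of dimension $m+1$. This holds however many inequality constraints there are, and the variations over different simplices may be unrelated.

The present paper determines when such a bound survives at second order, if the conclusion sought is the strongest that first and second derivatives permit. The answer depends on the corank of the linearized equality constraints.

- In corank at most two, dimension $m+2$ suffices, and $m+1$ does not. We obtain a necessary condition which, in finite dimensions, cannot be strengthened even for $C^2$ data.
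- In every corank from three on, no dimension suffices. This happens already with three quadratic equalities and one quadratic inequality.
- In corank five the failure persists for a single $C^\infty$ problem in Euclidean space. For every $N$ there is such a problem, whose only inequalities are sign constraints, in which a point is locally optimal on every semialgebraic set of dimension at most $N$, although its first two derivatives exclude local optimality.

We do not know whether the last phenomenon occurs in corank three or four.

For parabolic variations, which we use below, see Ben-Tal and Zowe [5]. Second-order conditions for degenerate equalities are due to Avakov [4], Agrachev and Sarychev (see [2], Chapter 20), Arutyunov [3], who also works in arbitrary linear spaces, and Gfrerer [10]. Their main tools are regular zeros of a quadratic map and indices of quadratic forms. Closest to our viewpoint are Agrachev's study [1] of quadratic maps whose zeros survive perturbation, and the work of Franek and Krčál [9], who reduce the robust solvability of equations and inequalities to the extension of maps into spheres. The special position of one and two equations is visible in [9]. We know of no earlier result on the dimension of the variations that second-order conditions require.

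**1. Problem.**—As in [11], real functions $\varphi_{-\mu},\dots,\varphi_m$ are given on a set $L$, and $\varphi_0$ is to be minimized subject to $\varphi_i\le0$ for $i<0$ and $\varphi_i=0$ for $i>0$. We examine a point $z_0$ at which all the $\varphi_i$ vanish; thus the cost is normalized and the inequalities are active. An *improvement* is a point at which $\varphi_i<0$ for $i\le0$ and $\varphi_i=0$ for $i>0$. If $z_0$ is a solution, there is no improvement.

A *jet* on a real linear space $S$ is a family $h_i=a_i+Q_i$, $-\mu\le i\le m$, with $a_i$ a linear form and $Q_i$ a quadratic form. Let $S$ be finite-dimensional. A *realization* of $h$ is a family of continuous functions, defined near $0$, with
$$\psi_i(z)=h_i(z)+o(|z|^2).$$
The origin is a *strict local solution* for $\psi$ if no other point near it satisfies $\psi_i\le0$ for $i\le0$ and $\psi_i=0$ for $i>0$. We call $h$

- *minimal* if $0$ is a strict local solution for some $C^2$ realization;
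- *improvable* if every realization has improvements arbitrarily near $0$.

These properties exclude each other. A minimal jet satisfies every condition on first and second derivatives that is necessary for optimality in $C^2$ problems. Hence "$h$ is minimal" is the strongest possible conclusion of a second-order theory.

**2. Assumption.**—Let $h$ be a jet on a real linear space $S$, and let $N$ be a positive integer.

$(A_N)$ For every subspace $E\subset S$ of dimension at most $N$, there is a map $\theta_E$ from a neighborhood of $0$ in $E$ into $L$ such that $\varphi\circ\theta_E$ is a realization of $h|_E$.

This is the second-order form of the assumption of [11], in the case where variations range over all of $S$. By the theorem of [11], $(A_{m+1})$ at a solution gives $\alpha\ne0$ with $\sum\alpha_ia_i=0$ and $\alpha_i\le0$ for $i\le0$. At first order nothing more can be concluded, since $0$ is then a strict local solution for the functions $a_i-\alpha_i|z|^2$.

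We shall use the following observation.

$(*)$ If $h|_E$ is minimal whenever $\dim E\le N$, then there is a problem with a solution at which $(A_N)$ holds for $h$.

Indeed, for each $E$ choose a realization and a neighborhood of $0$ which exhibit minimality. Let $L$ be the disjoint union of these neighborhoods with their origins identified, and let $\theta_E$ be the inclusion.

**3. A Second-Order Principle and Its Limits.**—Let $r$ be the rank of $a_1,\dots,a_m$, and let $c=m-r$ be the *corank*. After an invertible linear recombination of the equalities, $a_1,\dots,a_r$ are independent and $a_{r+1}=\dots=a_m=0$. Put
$$q=(Q_{r+1},\dots,Q_m),\qquad K=\{x:\ a_i(x)\le0\ (i\le0),\ \ a_i(x)=0\ (i>0)\}.$$
Let $I$ be the set of $i\le0$ for which $a_i$ vanishes on $K$, and let $J$ be the set of the remaining $i\le0$. Let $V$ be the common kernel of the $a_i$ with $i\notin J$. Finally, let $U$ be the set of $x\in V$ such that $a_i(x)<0$ for $i\in J$ and, for some $w\in S$,
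$$a_i(w)+Q_i(x)<0\quad(i\in I),\qquad a_i(w)+Q_i(x)=0\quad(1\le i\le r).\tag{1}$$

A zero $x\in V$ of $q$ is a *crossing* if, for some $c$-dimensional subspace $P\subset V$, it is an isolated zero of $q|_{x+P}$ with nonzero Brouwer degree. For $c=0$ every point of $V$ counts as a crossing. A *regular* zero, at which the differential of $q|_V$ is onto, is always a crossing.

**Theorem 1.** *(α) If $U$ contains a crossing, then the restriction of $h$ to some subspace of dimension at most $m+2$ is improvable. Hence, at a solution satisfying $(A_{m+2})$, the set $U$ contains no crossing.*

*(β) If $c\le2$, $S$ is finite-dimensional, and $U$ contains no crossing, then $h$ is minimal.*

*(γ) For every $m$ there is an improvable jet of corank $0$ whose restrictions to all subspaces of dimension at most $m+1$ are minimal.*

**Theorem 2.** *For every $m\ge3$ and every $N$ there is an improvable jet on a finite-dimensional space, with $\mu=1$ and all $a_i=0$, whose restrictions to all subspaces of dimension at most $N$ are minimal. The realizations showing minimality can be taken to be polynomials of degree at most three.*

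Thus, for finite-dimensional $S$, assumption $(A_{m+2})$ at a solution implies that $h$ is minimal when $c\le2$. By $(*)$, no assumption $(A_N)$ does so in any corank $c\ge3$, even if $N$ is allowed to depend on both $m$ and $\mu$.

In Theorem 2 the remainder depends on the subspace, as [11] permits. The next theorem does not use this freedom.

**Theorem 3.** *For every $N$ there is a problem in variables $(x,\rho)\in\mathbb R^n\times\mathbb R$, with a quadratic cost, the inequality constraints $x\ge0$, and five $C^\infty$ equality constraints, such that*

*(i) its jet at $0$ is improvable;*

*(ii) $0$ is a strict local solution on every semialgebraic set of dimension at most $N$ containing $0$, in particular on every subspace of dimension at most $N$.*

**4. Proof of Theorem 1.**—*Part (α).* Let $x\in U$ be a crossing, with $P$ and $w$ as above. Let $W\subset S$ be an $r$-dimensional subspace on which $(a_1,\dots,a_r)$ is invertible. The span $E$ of $x,w,P,W$ has dimension at most $m+2$. Let $\psi$ be a realization of $h|_E$. For $(y,v)$ in a small closed ball about $0$ in $P\times W$, put
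$$z_\delta=\delta(x+y)+\delta^2(w+v).$$
As $\delta\to0^+$ we have, uniformly on the ball,
$$\delta^{-1}\psi_i(z_\delta)\to a_i(x+y)\quad(i\in J),\qquad \delta^{-2}\psi_i(z_\delta)\to a_i(w+v)+Q_i(x+y)\quad(i\notin J).$$

If the ball is small enough, the limits with $i\le0$ are negative on it, and the limits with $i>0$ form a map into $\mathbb R^m$ vanishing only at $(0,0)$. In the first $r$ components of this map, replace $Q_i(x+y)$ by $Q_i(x+ty)$, $0\le t\le1$. This introduces no new zeros, and shows that the degree is, up to sign, that of $q|_{x+P}$ at $x$. So for every small $\delta$ some $z_\delta$ is an improvement. This proves (α).

Part (β) requires two lemmas, the first of which is standard.

**Lemma 1.** *Let $b$ be a smooth vector function on an open subset $O$ of a Euclidean space. There is a smooth $\chi>0$ on $O$ such that $\chi b$, extended by zero, is smooth and vanishes off $O$ together with all its derivatives.*

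*Proof.* Take a locally finite smooth partition of unity $\chi_1,\chi_2,\dots$ on $O$ with compact supports. Put $\chi=\sum\varepsilon_j\chi_j$, where $\varepsilon_j>0$ and $\|\varepsilon_j\chi_jb\|_{C^j}\le2^{-j}$. ∎

**Lemma 2.** *Let $V$ be finite-dimensional, let $q:V\to\mathbb R^c$ be a quadratic map with $c\le2$, and let $U\subset V$ be an open set containing no crossing. Then there is a smooth $b:V\to\mathbb R^c$ with*
$$q(x)+tb(x)\ne0\qquad\text{for all }x\in U,\ t>0.\tag{2}$$

*Proof.* If $c=0$, then $U$ is empty. If $\lambda\cdot q\ge0$ on $V$ for some $\lambda\ne0$, take $b=\lambda$. We may therefore suppose that every form $\lambda\cdot q$, $\lambda\neq0$, takes both signs. We denote a quadratic form and its symmetric bilinear form by the same letter. Diagonalization shows that the regular zeros of an indefinite form span $V$ and are dense in its zero set. For $c=1$ it follows that $q$ has no zero in $U$, and we take $b=0$.

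Let $c=2$. At a zero $x$ where $dq$ has rank one, choose orthonormal coordinates in $\mathbb R^2$ in which $q=(A,B)$, $A(x,\cdot)=0$, and $B(x,\cdot)\ne0$. Whenever $B(x,y)\ne0$, the point
$$y'=y-\frac{B(y)}{2B(x,y)}\,x\qquad\text{satisfies}\qquad A(y')=A(y),\quad B(y')=0.\tag{3}$$

*Step 1: at every zero in $U$, the differential $dq$ has rank one.* Rank two would give a crossing. If the rank is zero at $x_0\in U$, then $q(x_0+ty)=t^2q(y)$, so any crossing $y\in V$ gives crossings $x_0+ty$ in $U$. It is therefore enough to show that $V$ contains a crossing.

This is clear if $q$ has a regular zero. Suppose that $q$ has a zero $x$ of rank one. Choose a regular zero $y$ of $A$ with $B(x,y)\ne0$. Then $q(y')=0$ by (3). The form $A(y',\cdot)=A(y,\cdot)$ is nonzero and vanishes at $x$, whereas $B(y',x)\ne0$. So $y'$ is a regular zero of $q$.

In the remaining case all zeros lie in the common kernel of the two forms, and $q$ has no nontrivial zero on a complement $P$ of this kernel. Two real quadratic forms in at least three variables with no common nontrivial zero have a definite linear combination [8]. Since all our combinations are indefinite, $\dim P=2$. On the unit circle of $P$, the map $q$ has the form $p_0+p_1\cos2s+p_2\sin2s$. This curve lies in no closed half-plane bounded by a line through $0$. It is thus an ellipse surrounding $0$, traversed twice, and $0$ is a crossing.

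*Step 2: one-sidedness.* Let $x\in U$ be a zero, and write $q=(A,B)$ as above. Put $H=\ker B(x,\cdot)$ and choose $\nu\notin H$. Near $x$, the set $\{B=0\}$ is an analytic graph $\Gamma$, in the direction $\nu$, over an open ball of $H$. Take the ball so small that $\Gamma\subset U$ and $B(\cdot,\nu)\ne0$ on $\Gamma$.

Suppose that $A$ has opposite signs at two points of $\Gamma$. The affine plane through them parallel to $\nu$ meets $\Gamma$ in an analytic arc, along which $A$ changes sign at some isolated zero. Near that zero, $B$ and a linear coordinate along the arc are coordinates on the plane. Hence $(A,B)$ has local degree $\pm1$ there. This is a crossing in $U$, which is excluded. Changing the sign of $A$ if necessary, we have $A\ge0$ on $\Gamma$.

*Step 3: the case in which $A=0$ on $\Gamma$ for some such $x$ and $\Gamma$.* If $\Gamma$ had a point outside $H$, then by (3) the form $A$ would vanish in a neighborhood of that point in $V$, which is impossible. So $\Gamma$ is open in $H$, and both forms vanish on $H$. Thus $q=\rho u$, where $\rho=B(x,\cdot)$ and $u:V\to\mathbb R^2$ is linear. The map $u$ is onto, because no nontrivial combination of the forms vanishes.

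If $u(y)=0$, then $y$ is a zero of $q$, and $dq(y)=\rho(y)u$ has rank zero or two. By Step 1, $u$ does not vanish on $U$. We obtain (2) by letting $b(y)$ be $u(y)$ turned through a right angle.

*Step 4: the remaining case.* Let $Z$ be the zero set of $q$ in $U$. For $x\in Z$, let $\lambda_x$ be the unit vector with $A=\lambda_x\cdot q$, the sign being fixed by Step 2. There are points of $\Gamma$ arbitrarily near $x$ at which $A>0$, and at these points $q/|q|=\lambda_x$.

Write a point near $x$ as $y=y_1+s\nu$ with $y_1\in\Gamma$. As $y\to x$, we have $|s|=O(|B(y)|)$ and $A(y)=A(y_1)+o(|s|)$. Therefore
$$\lambda_x\cdot q(y)\ge-\tfrac12|q(y)|\qquad\text{for all }y\text{ near }x.\tag{4}$$
In particular, $\lambda_x\cdot\lambda_{x'}\ge-\frac12$ for $x'\in Z$ near $x$. The line $\mathbb R\lambda_x$ is the orthogonal complement of the image of $dq(x)$, so it varies continuously on $Z$. It follows that $\lambda_x$ is continuous on $Z$.

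As $Z$ is closed in $U$, there is a smooth $b$ on $U$ with $|b(x)-\lambda_x|<\frac14$ on $Z$. Near each $x\in Z$ we then have $\lambda_x\cdot b>\frac12|b|$. By (4), relation (2) holds on an open set $O$ with $Z\subset O\subset U$. Apply Lemma 1 to $b|_O$. The resulting function still satisfies (2) on $O$. It also does so on $U\setminus O$, where it vanishes and $q$ does not. ∎

*Part (β).* Give $S$ a Euclidean norm. The set $U$ is open in $V$, because $a_1,\dots,a_r$ are independent. Let $b$ be given by Lemma 2. Choose $x_*\in K$ with $a_i(x_*)<0$ for all $i\in J$. Let $\Lambda$ be the compact, possibly empty, set of $(\lambda_{-\mu},\dots,\lambda_r)$ such that
$$\lambda_i\ge0\ \ (i\le0),\qquad\sum_{i\le0}\lambda_i=1,\qquad\sum_{i\le r}\lambda_ia_i=0.$$
Let $G(z)$ be the largest of $-|z|^2$ and the numbers $\sum\lambda_iQ_i(z)$, $\lambda\in\Lambda$. The function $G$ is locally Lipschitz. If (1) has no solution $w$, linear separation gives $\lambda\in\Lambda$ with $\sum\lambda_iQ_i(x)\ge0$. So (1) is solvable whenever $G(x)<0$. Consequently there is $\eta_0\in(0,1]$ such that
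$$\zeta\in K,\quad|\zeta|=1,\quad0<\eta\le\eta_0,\quad G(\zeta)\le-\eta\qquad\Longrightarrow\qquad\zeta+\eta^2x_*\in U.\tag{5}$$

Let $\pi:S\to V$ be the orthogonal projection, and put
$$F(\zeta,\eta)=q(\pi\zeta+\eta^2x_*)-q(\pi\zeta)+\eta\,b(\pi\zeta+\eta^2x_*).$$
This function is smooth and vanishes for $\eta=0$. Consider the compact set
$$Y=\{(\zeta,\eta):\ |\zeta|=1,\ \ 0\le\eta\le\eta_0,\ \ G(\zeta)\le-\eta,\ \ q(\zeta)+F(\zeta,\eta)=0\}.$$
By (2) and (5), a point of $Y$ with $\zeta\in K$ has $\eta=0$.

Let $C$ bound all the $|Q_i|$ on the unit sphere. For $s>0$, let $\omega(s)$ be the supremum of $\eta$ over the points of $Y$ satisfying
$$a_i(\zeta)\le Cs\quad(i\le0),\qquad|a_i(\zeta)|\le Cs\quad(i>0),\tag{6}$$
with $\omega(s)=0$ if there are none. Then $\omega$ is nondecreasing and, by compactness, tends to $0$ with $s$. Take a smooth probability density $\beta$ supported in $(0,1)$, and put
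$$\eta(s)=s+\int\omega(se^t)\beta(t)\,dt.$$
Then $\eta(s)>\omega(s)$. The integral is a convolution in the variable $\log s$. Hence $\eta$ is smooth for $s>0$, and $\eta$, $s\eta'$, $s^2\eta''$ tend to $0$ with $s$.

Now set $\psi(0)=0$ and, for $z\neq0$,
$$\psi_i=h_i+\eta(|z|)|z|^2\quad(i\le0),\qquad\psi_i=h_i\quad(1\le i\le r),$$
$$(\psi_{r+1},\dots,\psi_m)=q(z)+|z|^2F\big(z/|z|,\eta(|z|)\big).$$
For $k=0,1,2$, the derivatives of order $k$ of the added terms are $o(|z|^{2-k})$. So $\psi$ is a $C^2$ realization of $h$.

Suppose that $z=s\zeta$, with $|\zeta|=1$ and $s>0$ small, satisfies $\psi_i\le0$ for $i\le0$ and $\psi_i=0$ for $i>0$. Then (6) holds. Summing the relations with $i\le r$ with weights $\lambda\in\Lambda$ gives $G(\zeta)\le-\eta(s)$. The last $c$ equations now show that $(\zeta,\eta(s))\in Y$. Hence $\eta(s)\le\omega(s)$, a contradiction. This proves (β).

*Part (γ).* In variables $(x,y,v)\in\mathbb R\times\mathbb R\times\mathbb R^m$, take
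$$h_0=-x,\qquad h_{-1}=x^2-y,\qquad h_{-2}=y-2x^2,\qquad h_i=v_i\quad(i>0).$$
Here $c=0$ and $(1,0,0)\in U$, with $w=(0,\frac32,0)$. So $h$ is improvable, by (α).

Let $\dim E\le m+1$. If $\sum\lambda_iv_i=0$ on $E$ for some $\lambda\ne0$, replacing $v_i$ by $v_i+\lambda_i|z|^4$ shows that $h|_E$ is minimal. Otherwise $E\cap\{v=0\}$ is contained in a line of the $(x,y)$-plane. Near $0$, such a line meets $\{x^2\le y\le2x^2\}$ only at $0$, so $h|_E$ is again minimal. ∎

**5. Remarks.**—Crossings cannot be replaced by regular zeros in (β). The complex square is the familiar open quadratic map without regular zeros (see [6], §2). An example of another kind is
$$h_0=x^2+y^2-t^2,\qquad h_1=yt-x^2,\qquad h_2=xy.$$
The zeros of $q$ in $U=\{h_0<0\}$ lie on the $t$-axis and are not regular. They are crossings, since $h_2=x^3$ along the curve $t=1$, $h_1=0$.

The simplest failure of (β) in corank three is $h_0=\rho^2-|u|^2$, $q=\rho u$, with $(\rho,u)\in\mathbb R\times\mathbb R^3$. Near any zero in $U$, adding a small constant vector orthogonal to its $u$-component removes all zeros. So $U$ contains no crossing. The jet is nevertheless improvable, because the identity and the antipodal map of $S^2$ are not homotopic. Both examples below rest on a global obstruction of this kind. We use the inequalities to put it out of reach of variations of low dimension.

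**6. Two Examples.**—*Proof of Theorem 2.* The obstruction will be carried by a Möbius band of zeros. The extremals $e^{-kt}$ of the classical inequality $f(0)^2\le2\|f\|\,\|f'\|$ will force this band to span a large subspace. Here $\|\cdot\|$ is the norm of $L^2(0,\infty)$.

First let $m=3$. The functions
$$g_k(t)=\frac{\sqrt k}{1+k}\,e^{-kt},\qquad k=1,\dots,N+1,$$
are linearly independent. Fix $\varepsilon>0$ so small that any $f_1,\dots,f_{N+1}$ with $\|f_k-g_k\|^2\le\varepsilon$ are linearly independent. For
$$z=(x_1,x_2,f,w)\in\mathbb R\times\mathbb R\times H^1(0,\infty)\times\mathbb R^2,$$
put
$$T=\begin{pmatrix}x_1&f(0)\\ f(0)&x_2\end{pmatrix},\qquad\tau=x_1+x_2,$$
and define the quadratic forms
$$h_{-1}=2\|f\|^2-x_1^2-\varepsilon\tau^2,\qquad h_0=2\|f'\|^2+|w|^2-x_2^2-\varepsilon\tau^2,$$
$$(h_1,h_2,h_3)=(\det T,\ Tw).$$

*The restriction to every subspace $E$ of dimension at most $N$ is minimal.* Let $v_k=(1,\sqrt k)/\sqrt{1+k}$, regarded as a column. Suppose that
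$$h_{-1}(z)\le0,\qquad h_0(z)\le0,\qquad T=v_kv_k^{\top}.\tag{7}$$
Then $\tau=1$, $x_2=kx_1$, $f(0)^2=x_1x_2$, and $f(0)=g_k(0)$. Apply the identity
$$\|f'+kf\|^2=\|f'\|^2+k^2\|f\|^2-kf(0)^2$$
first to $f-g_k$ and then to $f$. Since $g_k'+kg_k=0$, we obtain
$$k^2\|f-g_k\|^2\le\|f'+kf\|^2\le\tfrac12(x_2-kx_1)^2+\tfrac12\varepsilon(1+k^2)\le\varepsilon k^2.$$
By the choice of $\varepsilon$, there is a $k\le N+1$ for which no point of $E$ satisfies (7).

For this $k$, take the realization obtained by replacing $Tw$ with $Tw-\tau^3v_k$. Let $z\in E$ satisfy its three equations together with $h_{-1}\le0$ and $h_0\le0$. If $\tau\ne0$, then $T$ has rank one and its range contains $v_k$. So $T=\tau v_kv_k^\top$, and $z/\tau$ satisfies (7), which is impossible. Thus the symmetric matrix $T$ has zero trace and determinant, whence $T=0$. The two inequalities now give $z=0$.

*The restriction to some finite-dimensional subspace $S$ is improvable.* For real $s$, put
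$$k(s)=\frac{\sin^2s+\varepsilon/2}{\cos^2s+\varepsilon/2},\qquad f_s(t)=\cos s\,\sin s\;e^{-k(s)t}.$$
This is a continuous curve of period $\pi$ in $H^1$, and
$$f_s(0)=\cos s\sin s,\qquad2\|f_s\|^2<\cos^4s+\varepsilon,\qquad2\|f_s'\|^2<\sin^4s+\varepsilon.\tag{8}$$
The $H^1$ scalar product of $f$ with $e^{-t}$ equals $f(0)$. Hence orthogonal projection onto a finite-dimensional subspace $\mathcal F$ containing $e^{-t}$ preserves $f(0)$. As the curve is compact, $\mathcal F$ can be chosen so that the projected curve, again denoted by $f_s$, satisfies (8). Let $S=\mathbb R\times\mathbb R\times\mathcal F\times\mathbb R^2$.

Put $v=(\cos s,\sin s)$ and $\bar v=(-\sin s,\cos s)$. For $\sigma^2+\rho^2\le\kappa^2$, define $z(s,\sigma,\rho)\in S$ by
$$T=vv^\top+\sigma\bar v\bar v^\top,\qquad f=f_s-\sigma\cos s\,\sin s\;e^{-t},\qquad w=\rho v.$$
Since $z(s+\pi,\sigma,-\rho)=z(s,\sigma,\rho)$, this is a continuous map on a solid Klein bottle $X$. By (8), $h_{-1}$ and $h_0$ are negative on its image if $\kappa>0$ is small. Moreover,
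$$(h_1,h_2,h_3)\big(z(s,\sigma,\rho)\big)=(\sigma,\ \rho\cos s,\ \rho\sin s).\tag{9}$$

The map (9) sends $\partial X$ to the sphere of radius $\kappa$. The point $(0,\kappa,0)$ is a regular value of this boundary map and has exactly one preimage, so the degree modulo two is $1$. A map of $\partial X$ into the sphere which extends over $X$ has degree $0$ modulo two ([12], §4). Therefore every continuous map $X\to\mathbb R^3$ at uniform distance less than $\kappa$ from (9) has a zero.

For any realization $\psi$ of $h|_S$, the functions $\delta^{-2}\psi_i(\delta z(\cdot))$ converge uniformly on $X$ to $h_i(z(\cdot))$. So $\delta z(X)$ contains an improvement for every small $\delta>0$.

For $m>3$, adjoin a variable $y\in\mathbb R^{m-3}$ and the equations $\tau y=0$, and add $|y|^2$ to $h_0$. The first half of the proof is unchanged. In the second half put $y=\xi/(1+\sigma)$, with $\sigma^2+\rho^2+|\xi|^2\le\kappa^2<1$. Then (9) acquires the components $\xi$, and the degree modulo two is again $1$. ∎

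*Proof of Theorem 3.* Choose an odd prime $p$ with $d=2p+1>N$. By Serre [13], $\pi_{2p}(S^3)$ has an element of order $p$. The suspension $\pi_{2p}(S^3)\to\pi_d(S^4)$ is injective, by the quaternionic Hopf fibration ([14], §21). Let $\alpha:S^d\to S^4$ represent the suspended element. The antipodal map of $S^4$ is homotopic to the reflection in the suspension coordinate, which takes a suspended class to its inverse. As $p$ is odd,
$$\text{the maps }x\mapsto\alpha(x)\text{ and }x\mapsto-\alpha(x)\text{ are not homotopic in }\mathbb R^5\setminus\{0\}.\tag{10}$$

Take the barycentric subdivision $\Sigma$ of a triangulation of $S^d$, so fine that $\alpha$ varies by less than $1$ on each simplex. Identify its vertices with the basis vectors $e_1,\dots,e_n$ of $\mathbb R^n$, and $S^d$ with the corresponding subcomplex of the standard simplex. Put
$$\tau(x)=\sum x_i,\qquad u(x)=\sum x_i\,\alpha(e_i),\qquad R(x)={\sum}'x_ix_j,$$
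the last sum being over pairs of distinct vertices not joined by an edge. In a barycentric subdivision, vertices that are pairwise joined span a simplex. Hence
$$\Sigma=\{x\ge0:\ \tau(x)=1,\ R(x)=0\}.$$
Also $|u-\alpha|<1$ on $\Sigma$.

The polyhedron $\Sigma$ is a retract of a neighborhood in the hyperplane $\tau=1$. Regard the retraction as a map into the unit sphere $S^d\subset\mathbb R^{d+1}$. On a smaller neighborhood, approximate it uniformly by a polynomial map and normalize. We obtain a relatively open neighborhood $D$ of $\Sigma$ and a map $g:D\to S^d$, equal to a polynomial map divided by its norm, such that $u|_D$ does not vanish and is homotopic to $\alpha\circ g$ in $\mathbb R^5\setminus\{0\}$. Choose $\varepsilon>0$ with
$$\{x\ge0:\ \tau(x)=1,\ R(x)\le\varepsilon\}\subset D.$$
Our jet is
$$h_{-i}=-x_i\quad(1\le i\le n),\qquad h_0=R(x)+\rho^2-\varepsilon\tau(x)^2,\qquad(h_1,\dots,h_5)=\rho\,u(x).$$

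*Property (i).* For $x\in\Sigma$, put $x^\kappa=(1-\kappa)x+\kappa(1/n,\dots,1/n)$. Fix $\kappa>0$ so small that $|u(x^\kappa)-\alpha(x)|<1$ and $h_0(x^\kappa,\rho)<0$ on $\Sigma\times[-\kappa,\kappa]$. Let $\psi$ be any realization. For small $\delta>0$, all the $\psi_i$ with $i\le0$ are negative at all the points $\delta(x^\kappa,\rho)$. The map
$$(x,\rho)\mapsto\delta^{-2}(\psi_1,\dots,\psi_5)(\delta x^\kappa,\delta\rho)$$
converges uniformly to $\rho u(x^\kappa)$. So for small $\delta$ its restrictions to $\rho=\pm\kappa$ are homotopic in $\mathbb R^5\setminus\{0\}$ to the two maps in (10). It must therefore have a zero, and this zero gives an improvement.

*Property (ii).* Let $\gamma:\mathbb R\to S^d$ be the inverse stereographic image of the curve $(e^{c_1t},\dots,e^{c_dt})$, where the $c_j$ are linearly independent over $\mathbb Q$. If a polynomial does not vanish identically on $S^d$, its restriction to $\gamma$ is a nontrivial exponential sum divided by a positive function. Its zeros on $\mathbb R$ are therefore isolated.

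Consider the open set
$$\Omega=\{x\in\mathbb R^n:\ \tau>0,\ \ x/\tau\in D,\ \ g(x/\tau)\ne\gamma(\tau)\},\qquad\tau=\tau(x).$$
On $\Omega$, normalized linear interpolation joins $g(x/\tau)$ to $-\gamma(\tau)$, which is null-homotopic. Hence $u/|u|:\Omega\to S^4$ is null-homotopic, and the pullback of the tangent bundle of $S^4$ under this map is trivial. So there is a smooth, nowhere vanishing $b:\Omega\to\mathbb R^5$ orthogonal to $u$. By Lemma 1, we may suppose that $b$ extends smoothly to $\mathbb R^n$ and vanishes with all its derivatives off $\Omega$, in particular at $0$. Define the problem by
$$\varphi_i=h_i\quad(i\le0),\qquad(\varphi_1,\dots,\varphi_5)=\rho\,u(x)+b(x).$$
Its data are $C^\infty$, and its jet at $0$ is $h$.

Let $\mathcal C$ be the semialgebraic set of points $(x,\rho)\ne0$ with $x\ge0$ and $h_0\le0$. On $\mathcal C$ we have $\tau>0$ and $x/\tau\in D$. If the five equations hold at a point of $\mathcal C$, orthogonality gives $b(x)=0$. So $x\notin\Omega$, that is,
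$$g(x/\tau)=\gamma(\tau).\tag{11}$$

Let $E$ be semialgebraic of dimension at most $N$. Semialgebraic maps do not raise dimension, and Zariski closure preserves it ([7], §2.8). Since $N<d$, the image of $E\cap\mathcal C$ under $(x,\rho)\mapsto g(x/\tau)$ lies in the zero set of a polynomial which does not vanish identically on $S^d$. For all sufficiently small $\tau>0$, the point $\gamma(\tau)$ is outside this zero set. Hence (11) fails at every point of $E\cap\mathcal C$ near $0$. This proves (ii). ∎

Continuous curved variations with few parameters do not capture this obstruction either. Let a compact polyhedron of dimension less than $d$ be mapped continuously into $\mathcal C$. The induced map into $S^d$ is null-homotopic, so there is a continuous nonvanishing field orthogonal to $u$ on the polyhedron. Adding an arbitrarily small multiple of this field to $\rho u$ removes all its zeros there.

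---

[1] Agrachev, A. A., "Quadratic mappings in geometric control theory," *J. Soviet Math.*, **51**, 2667–2734 (1990).

[2] Agrachev, A. A., and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint* (Springer, 2004).

[3] Arutyunov, A. V., "Second-order conditions in extremal problems. The abnormal points," *Trans. Amer. Math. Soc.*, **350**, 4341–4365 (1998).

[4] Avakov, E. R., "Extremum conditions for smooth problems with equality-type constraints," *USSR Comput. Math. Math. Phys.*, **25**, no. 3, 24–32 (1985).

[5] Ben-Tal, A., and J. Zowe, "A unified theory of first and second order conditions for extremum problems in topological vector spaces," *Math. Programming Study*, **19**, 39–76 (1982).

[6] Boarotto, F., R. Monti, and F. Palmurella, "Third order open mapping theorems and applications to the end-point map," arXiv:1907.11016.

[7] Bochnak, J., M. Coste, and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998).

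[8] Calabi, E., "Linear systems of real quadratic forms," *Proc. Amer. Math. Soc.*, **15**, 844–846 (1964).

[9] Franek, P., and M. Krčál, "Robust satisfiability of systems of equations," arXiv:1402.0858.

[10] Gfrerer, H., "Second-order necessary conditions for nonlinear optimization problems with abstract constraints: the degenerate case," *SIAM J. Optim.*, **18**, 589–612 (2007).

[11] Halkin, H., and L. W. Neustadt, "General necessary conditions for optimization problems," *Proc. Nat. Acad. Sci. USA*, **56**, 1066–1071 (1966).

[12] Milnor, J., *Topology from the Differentiable Viewpoint* (University Press of Virginia, 1965).

[13] Serre, J.-P., "Groupes d'homotopie et classes de groupes abéliens," *Ann. of Math.*, **58**, 258–294 (1953).

[14] Steenrod, N., *The Topology of Fibre Bundles* (Princeton University Press, 1951).
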